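# Global factor maps for the completely positive cone, and the reach of factorization heuristics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Factorization heuristics for copositive programming write a completely positive matrix of order $n$ as $VV^\top$ with $V\ge O$, and move $V$ in short steps. Bomze, Jarre and Rendl asked whether finitely many, or polynomially many, columns allow such steps to converge to any given matrix. We show that the whole interior of the completely positive cone has a positive, real analytic factor with $n(n+1)/2$ columns. This number is optimal up to $O(n)$. With eight times as many columns, there is a nonnegative factor whose Lipschitz constant, on matrices of trace at most one, is polynomial in $n$ and in the inverse distance to the boundary. We then consider least-norm steps. If $n\ge3$ and the multipliers may be chosen freely, they reach exactly the nonzero matrices whose cp-rank is at most the number of distinct column directions of the start. If they are dictated by a fixed objective and $n\ge4$, no finite start works for all programs. The positive results are existence theorems and do not give efficient algorithms.

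**Key words:** Copositive programs, completely positive factorization, continuous selection, cp-rank

## 1 Nonnegative factors

A symmetric $n\times n$ matrix $X$ is **completely positive** if $X=VV^\top$ for an $n\times k$ matrix $V\ge O$. The least possible $k$ is its **cp-rank**. These matrices form a closed convex cone $\mathcal C^*$ of dimension

$$N=n(n+1)/2 .$$

Linear problems over this cone,

$$\min\{\langle C,X\rangle:\ \mathcal A(X)=b,\ X\in\mathcal C^*\},\tag{1}$$

model a large class of continuous and binary quadratic programs [3]. Already the membership problem for $\mathcal C^*$ is NP-hard [4].

Bomze, Jarre and Rendl [1] treat (1) by taking $V$ as the variable. Their Corollary 2.1 shows that a positive factor of full rank can follow every sufficiently small change of $X$; see also the proof of [12, Theorem 4.1]. This result is local, and the admissible changes may shrink to nothing along the way.

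Section 2.6 of [1] names two obstacles to a global statement: the cp-rank can be of order $n^2$, and equal columns of $V$ are never separated by the algorithm. It leaves open whether some finite, or polynomial, number of columns permits convergence to every $\hat X\in\mathcal C^*$.

The first obstacle is now well understood. After the work of Bomze, Schachinger and Ullrich [2], Lavi [8] proved that the largest cp-rank $p_n$ satisfies

$$p_n\ge n(n-3)/2-1\qquad(n\ge5),\tag{2}$$

while $p_n\le N$ by Carathéodory's theorem. These bounds concern one matrix at a time and do not say whether the factors of different matrices fit together. There is reason for doubt. In the nonsymmetric setting, spaces of nonnegative factorizations can be as complicated as arbitrary bounded semialgebraic sets [13]. Also, spurious local minima persist under overparameterization [15].

Our main purpose is to show that the factors do fit together. For positive definite matrices, the Cholesky factor depends analytically on the matrix. We construct an analogue with positive entries and $N$ columns on the whole interior of $\mathcal C^*$, and a polynomially conditioned one with $8N$ columns. We know of no earlier continuous selection on the whole interior for general $n$.

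We also determine what can be reached by the particular steps used in [1]. The answer depends on whether their multipliers are free or are tied to the data of (1).

### 1.1 Outline and notation

Section 2 constructs the two factor maps, which lift all paths in the interior of $\mathcal C^*$ at once. Section 3 shows that for $n\ge3$ and free multipliers, the two obstacles named in [1] are the only ones. Section 4 shows that for $n\ge4$ and fixed data, every finite start fails on some program.

**Notation:** We write $\mathcal S^n$ for the symmetric matrices, $e$ for the all-ones vector, and $J=ee^\top$. Norms are Euclidean or Frobenius norms unless stated otherwise. The relations $V\ge O$ and $V>O$, and the positive part $V_+$, are meant entrywise. The interior of $\mathcal C^*$ is $\Omega$, and $\delta(X)$ is the distance from $X\in\Omega$ to the boundary. This function is concave and 1-Lipschitz, and $X\succeq\delta(X)I$. We use the convex sets

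$$\mathcal B=\{X\in\mathcal C^*:\operatorname{tr}X\le1\},\qquad \Omega_\delta=\{X\in\mathcal B\cap\Omega:\delta(X)\ge\delta\}.$$

Polynomial bounds always have absolute degree and coefficients.

### 1.2 Least-norm steps

Linearizing (1) at $V$ gives the convex subproblem of [1],

$$\min\{2\varepsilon\langle CV,\Delta V\rangle+\rho\|\Delta V\|^2:\ \mathcal A(V\Delta V^\top+\Delta VV^\top)=s,\ V+\Delta V\ge O\}.$$

If $y$ is a Lagrange multiplier for the equations, the new factor is

$$V+\Delta V=(V-SV)_+\tag{3}$$

with $S=(\varepsilon C-\mathcal A^*(y))/\rho$.

For an arbitrary $S\in\mathcal S^n$, the correction in (3) minimizes $\|\Delta V\|^2+\langle S,V\Delta V^\top+\Delta VV^\top\rangle$ subject to $V+\Delta V\ge O$. It is therefore the shortest correction with the same first-order effect on $X$. We call (3) a **least-norm step** with multiplier $S$.

## 2 Global factor maps

Both maps are built in three stages. We first select sparse weights on rank-one matrices. We then distribute these matrices over a fixed list of columns, at the price of a small error. Finally we remove the error. The last stage is common to both constructions, so we begin with it.

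### 2.1 From approximate to exact factors

The error can be removed without adding columns.

**Lemma 2.1** *Let $X\in\Omega$, $0<\delta\le\delta(X)$ and $0<\gamma\le\delta/(4n\|X\|)$. Put*

$$M=I+\gamma J,\qquad Y=M^{-1}XM^{-1}.$$

*Then $Y\in\Omega$ and $\operatorname{tr}Y\le\operatorname{tr}X$. If $W\ge O$ and $\|WW^\top-Y\|\le\gamma\delta/13$, then $MWW^\top M\succeq\frac\delta2I$, and*

$$V=X^{1/2}(MWW^\top M)^{-1/2}MW\tag{4}$$

*satisfies $VV^\top=X$ and $V\ge O$. If $W>O$, then $V>O$.*

**Proof.** The eigenvalues of $M$ lie in $[1,2]$, and $\|M^{-1}-I\|\le n\gamma$. Hence $\operatorname{tr}Y\le\operatorname{tr}X$ and $\|Y-X\|\le2n\gamma\|X\|\le\delta/2$.

Let $X'=MWW^\top M$. Then $\|X'-X\|\le4\gamma\delta/13\le\delta/2$, so $X'\succeq\frac\delta2I$. The difference $D=X^{1/2}-X'^{1/2}$ solves $X^{1/2}D+DX'^{1/2}=X-X'$, which gives $\|D\|\le\|X-X'\|/\sqrt\delta$. For $G=X^{1/2}X'^{-1/2}$ we obtain

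$$\|GM-M\|\le2\|DX'^{-1/2}\|\le\frac{2\sqrt2}{\delta}\,\|X-X'\|<\gamma .$$

Every entry of $M$ is at least $\gamma$, so $GM>O$. This proves the sign assertions for $V=GMW$. Finally, $VV^\top=GX'G^\top=X$. □

### 2.2 An analytic factor with $N$ columns

Continuous barycentric coordinates on polytopes go back to Kalman [7]. We need a locally finite version on $\Omega$. A related use of infinitely many rank-one generators appears in [5].

**Lemma 2.2** *There are unit vectors $z_1,z_2,\ldots\in\mathbb R^n_+$ and continuous functions $\lambda_i:\Omega\to\mathbb R_+$ with*

$$X=\sum_i\lambda_i(X)Z_i,\qquad Z_i=z_iz_i^\top .$$

*At most $N$ of the $\lambda_i$ are nonzero at any point, and each point has a neighbourhood on which all but finitely many vanish.*

**Proof.** Let the $z_i$ be dense among the nonnegative unit vectors. Choose costs $c_i\ge i$ successively, so that $c_i\ne\sum_l\alpha_lc_l$ whenever $Z_i=\sum_l\alpha_lZ_l$ with linearly independent $Z_l$, $l<i$. Only finitely many values are excluded at each stage. Then, for every $S\in\mathcal S^n$, the matrices $Z_i$ with $\langle S,Z_i\rangle=c_i$ are linearly independent.

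Fix $X_0\in\Omega$. By density there are $p$ and $r>0$ such that the closed ball of radius $2r$ about $X_0$ lies in the cone generated by $Z_1,\dots,Z_p$. For $\|X-X_0\|<r$ and $q\ge p$, consider the linear program

$$\min\Big\{\sum_{i\le q}c_i\lambda_i:\ \sum_{i\le q}\lambda_iZ_i=X,\ \lambda\ge0\Big\}.$$

A dual optimal solution $S$ satisfies $\langle S,Z_i\rangle\le c_i$ for $i\le q$, and $\langle S,X\rangle\ge0$. For $\|H\|\le r$ it follows that

$$\langle S,H\rangle\le\langle S,X+H\rangle\le\operatorname{tr}(X+H)\max_{i\le p}c_i .$$

Thus $\|S\|\le\Gamma$, with $\Gamma$ independent of $X$ and $q$.

By complementary slackness the optimal $\lambda$ is unique, has at most $N$ nonzero entries, and vanishes for $i>\Gamma$. It is therefore the same for all large $q$, and we call it $\lambda(X)$. The optimal value is convex in $X$, hence continuous on the open ball. Since the optimal solutions are bounded and unique, they are continuous as well. □

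The indices in use change with $X$, and we have only $N$ columns to hold them. The next proof assigns them by a weighted form of Milnor's device for colouring open covers (see [10]). We also use Whitney's approximation theorem [14]: if $f$ and $t>0$ are continuous on an open subset of a Euclidean space, there is a real analytic $g$ with $|f-g|<t$ everywhere.

**Theorem 2.1** *There is a real analytic map $\Phi:\Omega\to\mathbb R^{n\times N}$ such that*

$$\Phi(X)>O\quad\text{and}\quad\Phi(X)\Phi(X)^\top=X\qquad\text{for all }X\in\Omega .$$

**Proof.** By Whitney's theorem, choose an analytic function $\gamma$ with $0<\gamma(X)\le\delta(X)/(4n\|X\|)$. Define $M(X)$ and $Y(X)$ as in Lemma 2.1. Choose a continuous function $K(X)\ge2$ with

$$\frac{\operatorname{tr}Y}{K-1}\le\frac{\gamma\,\delta(X)}{26}.$$

Put $\mu_i=K^i\lambda_i(Y)$, and arrange these numbers in decreasing order:

$$\mu_{(1)}\ge\dots\ge\mu_{(N)}\ge\mu_{(N+1)}=0 .$$

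The gaps $u_j=\mu_{(j)}-\mu_{(j+1)}$ are continuous in $X$. Where $u_j>0$, the set $T_j$ of indices of the $j$ largest values is well defined and locally constant. There we put

$$i_j=\min T_j,\qquad w_j=(u_jK^{-i_j})^{1/2}z_{i_j}.$$

Elsewhere we put $w_j=0$. Since $\|w_j\|^2\le u_j$, the matrix $W_0=[w_1,\dots,w_N]$ is continuous on $\Omega$.

Each $\mu_i$ is the sum of the positive gaps $u_j$ with $i\in T_j$. Therefore

$$Y=\sum_{j:\,u_j>0}u_j\sum_{i\in T_j}K^{-i}Z_i .$$

The terms with $i=i_j$ add up to $W_0W_0^\top$. Bounding the others by a geometric series gives

$$\|Y-W_0W_0^\top\|\le\frac1{K-1}\sum_{j:\,u_j>0}u_jK^{-i_j}\le\frac{\operatorname{tr}Y}{K-1}\le\frac{\gamma\,\delta(X)}{26}.$$

Now add a continuous function $t(X)>0$ to every entry of $W_0$, and approximate each entry analytically with error less than $t(X)$. The resulting matrix $W$ is positive. For $t$ sufficiently small it satisfies $\|WW^\top-Y\|\le\gamma\delta(X)/13$.

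Define $\Phi(X)$ by (4). The square root is analytic on positive definite matrices, so Lemma 2.1 completes the proof. □

### 2.3 Polynomial Lipschitz constants

The map $\Phi$ may be very badly conditioned. The linear program can have nearly singular bases, and the powers $K^i$ force rapid exchanges between columns. Both effects can be avoided with a constant factor more columns.

For the first, we regularize the linear program. This preserves sparsity if the costs admit few approximate ties. Such costs come from the exponential random shifts used in graph decomposition [9].

**Lemma 2.3** *Let $Z_1,\dots,Z_p\in\mathcal S^n$ have norm at most one, let $R\ge1$, and put $\eta=1/(108R)$. There are costs $c_i\in[0,\ln(4p)]$ such that, for every $S\in\mathcal S^n$ with $\|S\|\le2R$, at most $2N$ of the numbers $\langle S,Z_i\rangle-c_i$ are within $\eta$ of their maximum.*

**Proof.** We may assume $p>2N$. Put $c_i=\ln(4p)-E_i$, where the $E_i$ are independent exponential variables of mean one. The probability that some $c_i$ is negative is at most $1/4$.

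Fix $S$. Condition on the index and the value $t$ of the $(2N+1)$-st largest of the numbers $\langle S,Z_i\rangle-c_i$, and on the indices of the $2N$ larger ones. These larger numbers remain independent. By lack of memory, each exceeds $t+3\eta$ with probability at least $e^{-3\eta}$. So the probability that $2N+1$ numbers lie within $3\eta$ of the maximum is at most $(3\eta)^{2N}$.

The ball of radius $2R$ in $\mathcal S^n$ has an $\eta$-net with at most $(6R/\eta)^N$ points. If some $S$ in the ball has $2N+1$ numbers within $\eta$ of the maximum, then a net point has $2N+1$ numbers within $3\eta$. This has probability at most $(54R\eta)^N\le1/2$. Hence suitable costs exist. □

For the second effect, we let each rank-one term slide continuously along the list of columns. We use the window function

$$\omega(t)=\cos(\pi t/2)\ \text{ for }|t|\le1,\qquad\omega(t)=0\ \text{ otherwise},$$

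which satisfies $\sum_{j\in\mathbb Z}\omega(t-j)^2=1$.

**Lemma 2.4** *For $0<\varepsilon\le1$ there is a map $W:\mathcal B\to\mathbb R_+^{n\times4N}$ with*

$$\|W(X)\|\le1,\qquad\|W(X)W(X)^\top-X\|\le4\varepsilon,$$

*whose Lipschitz constant is bounded by a polynomial in $n/\varepsilon$.*

**Proof.** Let $z_1,\dots,z_p$ consist of the zero vector and an $\varepsilon$-net of the nonnegative unit vectors, with $p\le1+(3/\varepsilon)^n$. Write $Z_i=z_iz_i^\top$ and $Z\lambda=\sum_i\lambda_iZ_i$. Every $X\in\mathcal B$ is within $2\varepsilon$ of $Z\lambda^0$ for some $\lambda^0$ in the standard simplex.

Put $R=(1+\ln(4p))/\varepsilon^2$, and take $\eta$ and $c$ from Lemma 2.3. Let $\lambda(X)$ be the unique minimizer over the simplex of

$$\frac R2\|Z\lambda-X\|^2+c^\top\lambda+\frac\eta2\|\lambda\|^2 .\tag{5}$$

Comparison with $\lambda^0$ gives $\|Z\lambda-X\|^2\le6\varepsilon^2$, so $\|Z\lambda-X\|\le3\varepsilon$.

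*Sparsity.* Put $S=R(X-Z\lambda)$, so that $\|S\|\le2R$. By the optimality conditions there is $\nu$ with

$$\langle S,Z_i\rangle-c_i\le\nu+\eta\lambda_i\quad\text{for all }i,$$

with equality when $\lambda_i>0$. For $i$ in the support, the left-hand side is thus within $\eta$ of its maximum. By Lemma 2.3, $\lambda(X)$ has at most $2N$ nonzero entries.

*Stability.* Adding the variational inequalities for (5) at two points gives

$$\eta\|\Delta\lambda\|^2\le R\langle Z\Delta\lambda,\Delta X\rangle-R\|Z\Delta\lambda\|^2\le\frac R4\|\Delta X\|^2 .$$

As $\Delta\lambda$ has at most $4N$ nonzero entries,

$$\|\Delta\lambda\|_1\le12R\sqrt N\,\|\Delta X\|.\tag{6}$$

*Columns.* Put $\sigma=\varepsilon^2/(8N)$, and define amplitudes, positions and columns by

$$a_i=(\sqrt{\lambda_i}-\sqrt\sigma)_+,\qquad r_i=\sum_{l<i}\min\{1,\lambda_l/\sigma\},\qquad w_j=\sum_ia_i\,\omega(2r_i-j)\,z_i ,$$

for $j=0,\dots,4N-1$. The positions $r_i$ with $a_i>0$ lie in $[0,2N-1]$ and differ pairwise by at least one. So each $w_j$ has at most one nonzero summand, and

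$$WW^\top=\sum_ia_i^2Z_i .$$

In particular $\|W\|\le1$. Since $0\le\lambda_i-a_i^2\le2\sqrt{\sigma\lambda_i}$, we have $\|WW^\top-Z\lambda\|\le2\sqrt{2N\sigma}=\varepsilon$. This proves the error bound.

Finally, $|\Delta a_i|\le|\Delta\lambda_i|/(2\sqrt\sigma)$ and $|\Delta r_i|\le\|\Delta\lambda\|_1/\sigma$. At most $4N$ indices contribute to $\Delta W$. Together with (6) and $R=O(n\varepsilon^{-2}\ln(3/\varepsilon))$, this gives the Lipschitz bound. □

**Theorem 2.2** *There is an absolute constant $d$ with the following property. For every $n$ there is a map $\Psi:\mathcal B\cap\Omega\to\mathbb R_+^{n\times8N}$ such that $\Psi(X)\Psi(X)^\top=X$ and, for every $\delta\in(0,1]$,*

$$\|\Psi(X)-\Psi(X')\|\le(2n/\delta)^d\,\|X-X'\|\qquad\text{for all }X,X'\in\Omega_\delta .$$

**Proof.** First fix $\delta$ and put $\gamma=\delta/(4n)$. Take $W$ from Lemma 2.4 with $4\varepsilon=\gamma\delta/13$. For $X\in\Omega_\delta$, the matrix $Y$ of Lemma 2.1 lies in $\mathcal B$. Inserting $W(Y)$ in (4) gives an exact nonnegative factor $\Psi_\delta(X)$ with $4N$ columns.

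The matrices under the roots in (4) have eigenvalues in $[\delta/2,4]$. On such matrices, the square root and its inverse have Lipschitz constants polynomial in $1/\delta$. So $\Psi_\delta$ has a Lipschitz constant polynomial in $n/\delta$.

To join these maps, put

$$F_j(X)=\omega\big(\log_2(1/\delta(X))-j\big)\,\Psi_{2^{-j-2}}(X),\qquad j=0,1,\dots,$$

where $F_j(X)=O$ whenever the scalar factor vanishes. This is well defined, because the scalar factor vanishes unless $2^{-j-1}<\delta(X)<2^{-j+1}$. At each point at most one even and one odd index contribute. Therefore

$$\Psi=\Big[\sum_{j\text{ even}}F_j,\ \sum_{j\text{ odd}}F_j\Big]$$

satisfies $\Psi\Psi^\top=X$. On $\Omega_\delta$ only indices with $2^j<2/\delta$ occur, so $\Psi$ is locally Lipschitz there with a constant polynomial in $n/\delta$. Since $\Omega_\delta$ is convex, the same constant is valid on all of it. □

### 2.4 Consequences and limits

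**Corollary 2.1** *Let $X^0\in\Omega$ and $\hat X\in\mathcal C^*$. There is an analytic path $V(t)$, $0\le t<1$, of positive $n\times N$ matrices of rank $n$ with*

$$V(0)V(0)^\top=X^0\qquad\text{and}\qquad V(t)V(t)^\top\to\hat X\quad(t\to1).$$

*If $X^0$ is feasible and $\hat X$ is optimal for (1), the path is feasible and the objective does not increase along it.*

**Proof.** Take $V(t)=\Phi((1-t)X^0+t\hat X)$. □

Any other path in $\Omega$ can be lifted in the same way. The starting factor $\Phi(X^0)$ depends neither on the target nor on the data, and closed paths have closed lifts. With $\Psi$ in place of $\Phi$, a path of length $L$ in $\Omega_\delta$ is traversed by $\lceil L(2n/\delta)^d/\theta\rceil$ corrections of norm at most $\theta$.

**Remark 2.1** The matrices of cp-rank at most $k$ form a closed set. So any factor map on $\Omega$, continuous or not, needs at least $p_n$ columns. By (2), for $n\ge5$ the number of columns in Theorem 2.1 exceeds the minimum by at most $2n+1$.

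The restriction to the interior is necessary.

**Proposition 2.1** *For $n\ge3$ and any $k$, there is no continuous map $F:\mathcal C^*\to\mathbb R_+^{n\times k}$ with $F(X)F(X)^\top=X$.*

**Proof.** After padding with zeros we may assume $n=3$. Let

$$U_t=\begin{pmatrix}0&t\\1&0\\1&1\end{pmatrix},\qquad \tilde U_t=\frac1{\sqrt2}\begin{pmatrix}0&t\\1&1\\2&0\end{pmatrix}.$$

Then $U_0U_0^\top=\tilde U_0\tilde U_0^\top=:X_0\ne O$.

For $t>0$, a column $v$ of a nonnegative factor of $U_tU_t^\top$ lies in the range of $U_t$ and satisfies $v_1v_2=0$. It is therefore a multiple of a column of $U_t$. The same argument, with $v_1v_3=0$, applies to $\tilde U_t$. By continuity, every column of $F(X_0)$ is a multiple of a column of $U_0$ and also of a column of $\tilde U_0$. This forces $F(X_0)=O$, a contradiction. □

## 3 Steering by least-norm steps

The maps of Section 2 move each column individually. A least-norm step cannot do this, since it applies the same map $v\mapsto(v-Sv)_+$ to all columns. As long as no entry is cut off at zero, it even preserves the row space of $V$ when $\|S\|<1$. We now show that the cut-off supplies all the missing freedom.

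Fix $\theta\in(0,1)$. We call $W$ **reachable** from $V$ if it arises from $V$ by finitely many steps (3) with $\|S\|\le\theta$. The multipliers are otherwise free, and the intermediate matrices need not satisfy any linear constraints.

**Theorem 3.1** *Let $n\ge3$, let $V^0\ge O$ be nonzero, and let $\kappa$ be the number of distinct rays spanned by its nonzero columns.*

*(a) If the columns of $V^0$ are nonzero and pairwise nonproportional, then every $W\ge O$ of the same size without zero columns is reachable from $V^0$.*

*(b) In general, the matrices $WW^\top$ with $W$ reachable from $V^0$ are exactly the nonzero completely positive matrices of cp-rank at most $\kappa$.*

In particular, any start with $N$ distinct column directions reaches every nonzero matrix in $\mathcal C^*$ after finitely many steps.

We will move one column at a time by cutting it off with a hyperplane. Similar devices are used for narrow ReLU networks [6] and for the simultaneous control of neural differential equations [11]. Here the moves must be built from small symmetric multipliers inside the orthant.

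**Lemma 3.1** *If $V>O$, $GV>O$ and $\det G>0$, then $GV$ is reachable from $V$.*

**Proof.** Let $P$ be a diagonal matrix close to $I$ with distinct diagonal entries. On pairs of symmetric matrices, the map $(A,B)\mapsto APBP^{-1}$ has the derivative $(H,H')\mapsto H+PH'P^{-1}$ at $(I,I)$. This derivative is onto $\mathbb R^{n\times n}$. Hence, given a neighbourhood of $I$, every matrix sufficiently close to $I$ is a product of four symmetric matrices from that neighbourhood.

By compactness and subdivision, it now suffices to join $I$ to $G$ by a path of invertible matrices $G_t$ with $G_tV>O$.

All vectors $g$ on the segment from $e$ to $G^\top e$ satisfy $g^\top V>O$. On matrices of positive determinant, $F\mapsto F^\top e$ is a fibre bundle over $\mathbb R^n\setminus\{0\}$. Its fibre is the connected group of orientation-preserving affine maps of $\mathbb R^{n-1}$. So there is a path of invertible matrices $F_t$ from $I$ to $G$ with $e^\top F_tV>O$.

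For large $\beta$ we have $(I+\beta J)F_tV>O$ for all $t$. To obtain $G_t$, raise $\beta$ from zero, follow $F_t$, and lower $\beta$ to zero again. □

Consider real matrices $V$ with positive column sums. A **placement** of $V$ is a positive matrix $GV$ with $\det G>0$. Placements exist, since we may take $G=I+\beta J$. By Lemma 3.1, all placements of $V$ are reachable from one another. We write $V\rightsquigarrow V'$ if a placement of $V'$ is reachable from a placement of $V$. This relation is transitive.

Put $S_0=\theta J/n$. Both $I+S_0$ and $(I-S_0)^{-1}$ have the form $I+\beta J$ with $\beta>0$.

**Lemma 3.2** *Let $V'$ arise from $V$ by replacing one column $v$ by $v'$, where $0<e^\top v'\le e^\top v$. Suppose there is $\ell\in\mathbb R^n$ with*

$$\ell^\top v<0=\ell^\top v'\le\ell^\top w$$

*for all other columns $w$. Then $V\rightsquigarrow V'$.*

**Proof.** Choose $\beta\ge0$ so that $g=e+\beta\ell$ satisfies $g^\top v=e^\top v'$. Then $g$ is orthogonal to $u=v'-v$, and $g^\top V>O$. Choose a basis $g_2,\dots,g_n$ of $u^\perp$ so close to $g$ that $g_i^\top V>O$ for all $i$.

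For $R>0$, let $F$ have the rows $\ell^\top,Rg_2^\top,\dots,Rg_n^\top$. It is invertible because $\ell^\top u>0$. After exchanging $g_2$ and $g_3$ if necessary, $\det F>0$. The only negative entry of $FV$ is $\ell^\top v$, and

$$(FV)_+=FV'.$$

For large $R$, the matrix $(I-S_0)^{-1}FV$ is positive, so it is a placement of $V$. The step with multiplier $S_0$ takes it to $FV'$. The step with multiplier $-S_0$ then gives the placement $(I+S_0)FV'$ of $V'$. □

**Proof of Theorem 3.1.** (a) Represent a column $v$ by the point $v/e^\top v$ in the affine space $\{x:e^\top x=1\}$, whose dimension is at least two. Affine functions on this space are restrictions of linear ones.

We first describe a move. Let $p$ be a vertex of the convex hull of the current points, occupied by a single column. Let $q$ be a point for which some nonconstant affine function $\ell'$ vanishes at $q$ and is nonnegative at the points of all other columns. Then we can move $p$ to $q$.

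Indeed, choose an affine function $\ell$ that is negative at $p$ and positive at the other points. After a small perturbation, the linear parts of $\ell$ and $\ell'$ are independent. So there is $p'$ with $\ell(p')=0$ and $\ell'(p')<0$. Lemma 3.2 moves $p$ to $p'$ and then $p'$ to $q$. We may keep the column sum or reduce it to any positive value.

Now take affine coordinates $\xi_1,\dots,\xi_{n-1}$. Number the columns so that the points $q_j$ of $W$ satisfy $\xi_1(q_1)\le\dots\le\xi_1(q_k)$. Choose $\xi_0$ smaller than the first coordinate of every initial and every target point. Start from $\lambda V^0$, with $\lambda$ so large that its column sums exceed those of $W$. We proceed in two rounds.

1. Repeatedly take the lexicographically largest point not yet moved. It is a vertex. If it belongs to column $j$, move it to $(\xi_0,j,0,\dots,0)$, using $\ell'=\xi_1-\xi_0$. Keep the column sums.

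2. For $j=1,\dots,k$ in turn, the point of column $j$ is the unique lexicographically smallest one. Move it to $q_j$, using $\ell'=\xi_1(q_j)-\xi_1$, and reduce the column sum to its target value.

Thus $\lambda V^0\rightsquigarrow W$. The step with multiplier $-S_0$ takes $V^0$ to a placement of $\lambda V^0$. The step with multiplier $S_0$ takes the placement $(I-S_0)^{-1}W$ to $W$. This proves (a).

(b) Steps act columnwise and are positively homogeneous. Zero columns stay zero. Columns $t_1v,\dots,t_lv$ keep their ratios, and they contribute to $VV^\top$ like the single column $(\sum_it_i^2)^{1/2}v$. We may therefore assume that $V^0$ has $\kappa$ columns as in (a), and the cp-rank never exceeds $\kappa$. A nonzero column stays nonzero, because

$$v^\top(v-Sv)_+\ge v^\top(v-Sv)>0 .$$

Conversely, a nonzero matrix of cp-rank at most $\kappa$ has a factor with exactly $\kappa$ nonzero columns, obtained by splitting columns if necessary. This factor is reachable by (a). □

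## 4 Fixed data: no universal starting point

In an optimization run the multipliers are not free. For the program

$$z=\min\{\langle C,X\rangle:\ \operatorname{tr}X=1,\ X\in\mathcal C^*\},\tag{7}$$

Section 1.2 shows that they have the form

$$S=\alpha C+\beta I,\qquad\alpha\ge0.\tag{8}$$

The next result covers the method that relinearizes after each step, with any rule for $\alpha$ and $\beta$ that keeps the steps short.

**Theorem 4.1** *Let $n\ge4$, and let $V^0\ge O$ have any finite number of columns. There is a program (7) with $z<0$ such that every $V$ obtained from $V^0$ by steps (3), with multipliers (8) of norm at most $1/5$, satisfies*

$$\langle C,VV^\top\rangle\ge0.9\,z\,\operatorname{tr}(VV^\top).$$

*In particular, no limit point of the matrices $VV^\top$ is optimal.*

**Proof.** Take

$$C=\begin{pmatrix}0&\mu&-\mu&-2\mu\\ \mu&1&-0.1&-1\\ -\mu&-0.1&2&5\\ -2\mu&-1&5&9\end{pmatrix},$$

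padded with zeros if $n>4$. The number $\mu\in(0,1/5]$ will depend on $V^0$. The vector $(1,0,\mu/2,0)^\top$ shows that

$$z\le-\frac{\mu^2}{2+\mu^2/2},\qquad\text{so}\qquad0.9\,z\le-\tfrac49\mu^2 .$$

The entries $S_{11}$ and $S_{34}$ give $|\beta|\le1/5$ and $\alpha\le1/25$. Up to a positive factor, each step therefore acts on a column by

$$v\mapsto(v-\tau Cv)_+,\qquad0\le\tau\le1/20 .$$

We drop these factors, and call the sum of the step lengths $\tau$ used so far the time $t$. Additional coordinates play no role. Write $v=(v_0,x_1,x_2,x_3)^\top$ and $h=\mu v_0$. It suffices to prove that every column satisfies, at all times,

$$v^\top Cv\ge-\tfrac49h^2 .\tag{9}$$

*A trap.* Before positive parts are taken, a step gives

$$\begin{aligned}
\tilde x_1&=x_1+\tau(-x_1+0.1x_2+x_3-h),\\
\tilde x_2&=x_2+\tau(0.1x_1-2x_2-5x_3+h),\\
\tilde x_3&=x_3+\tau(x_1-5x_2-9x_3+2h).
\end{aligned}$$

Hence

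$$\tilde x_3-2\tilde x_2=x_3-2x_2+\tau(0.8x_1-x_2+x_3),$$

and the cone $\mathcal T=\{v\ge0:x_3\ge2x_2\}$ is never left. Put $f=3x_3+\frac32x_2-\frac23h$ and $g=x_3+0.1x_2-h$. Then $g\le f$, and

$$v^\top Cv+\tfrac49h^2=(x_1-f)^2+2x_1(f-g)+x_2\big(x_3-\tfrac14x_2\big).$$

So (9) holds on $\mathcal T$.

*Entering the trap.* Consider a column that starts outside $\mathcal T$. Put

$$u=x_2-0.1x_3,\qquad w=x_1+0.1x_2 .$$

The initial values satisfy $w^0>0$ and $u^0\le10w^0$. Outside $\mathcal T$ we have $0<x_2\le1.25u$ and $x_3\le2.5u$. A step that ends outside $\mathcal T$ does not cut off $x_2$. The new values, marked by a plus sign, therefore satisfy

$$u^+\le(1-1.5\tau)u+\tau h,\qquad w^+\ge(1-\tau)w-\tau h,\qquad x_3^+\ge x_3+\tau(w-29u).\tag{10}$$

Since $\|C\|\le12$, we have $\|v\|\le e^{12t}\|v^0\|$, where $v^0$ is the initial column. Thus $h=O(\mu)$ for $t\le32$, uniformly in the step lengths. Also $1-\tau\ge e^{-1.1\tau}$. As long as $t\le32$ and the column is outside $\mathcal T$, it follows that

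$$u\le10w^0e^{-1.5t}+O(\mu),\qquad w\ge w^0e^{-1.1t}-O(\mu).\tag{11}$$

Suppose the column is still outside $\mathcal T$ at some time $t\ge32$. Put $\bar u=20w^0e^{-45}$. For small $\mu$, (11) gives $u\le\bar u$ and $w\ge100\bar u$ throughout $30\le t\le32$. The steps contained in this interval have total length at least $1.9$. By (10), they raise $x_3$ by more than $71\bar u$. This contradicts $x_3\le2.5\bar u$. So the column can be outside $\mathcal T$ only while $t<32$.

*Before the trap.* For small $\mu$, (11) bounds $\|x\|$ from below during this period by a positive constant independent of $\mu$. Moreover,

$$v^\top Cv\ge0.4\|x\|^2-5h\|x\| .$$

This is nonnegative for small $\mu$, so (9) holds here as well. Since $V^0$ has finitely many columns, one value of $\mu$ serves for all of them. □

## 5 Summary and conclusions

The question raised in [1] has different answers for different kinds of steps.

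With arbitrary short corrections, $n(n+1)/2$ columns suffice to follow every interior path through a single analytic factor map. A constant factor more columns give polynomial conditioning.

With least-norm steps and free multipliers, in order $n\ge3$, the reachable matrices depend only on the number of distinct column directions of the start.

With short least-norm steps driven by fixed data, no finite start is universal. This failure occurs already in order four, with a single constraint.

Our factor maps are not efficiently computable as constructed; the one in Theorem 2.2 uses exponentially many rank-one generators. We do not know whether $p_n$ columns suffice for a continuous factor on $\Omega$, or whether polynomial conditioning is possible with only $n(n+1)/2$ columns.

## References

[1] Bomze, I.M., F. Jarre, and F. Rendl (2011), "Quadratic factorization heuristics for copositive programming," *Mathematical Programming Computation* **3**, 37–57. Numbering refers to the preprint of October 14, 2009.

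[2] Bomze, I.M., W. Schachinger, and R. Ullrich (2015), "New lower bounds and asymptotics for the cp-rank," *SIAM Journal on Matrix Analysis and Applications* **36**, 20–37.

[3] Burer, S. (2009), "On the copositive representation of binary and continuous nonconvex quadratic programs," *Mathematical Programming* **120**, 479–495.

[4] Dickinson, P.J.C., and L. Gijben (2014), "On the computational complexity of membership problems for the completely positive cone and its dual," *Computational Optimization and Applications* **57**, 403–415.

[5] Dutour Sikirić, M., A. Schürmann, and F. Vallentin (2017), "Rational factorizations of completely positive matrices," arXiv:1701.03148.

[6] Hanin, B., and M. Sellke (2017), "Approximating continuous functions by ReLU nets of minimal width," arXiv:1710.11278.

[7] Kalman, J.A. (1961), "Continuity and convexity of projections and barycentric coordinates in convex polyhedra," *Pacific Journal of Mathematics* **11**, 1017–1022.

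[8] Lavi, Y. (2026), "A linear gap for the maximal cp-rank," arXiv:2610.02289.

[9] Miller, G.L., R. Peng, A. Vladu, and S.C. Xu (2015), "Improved parallel algorithms for spanners and hopsets," *Proceedings of the 27th ACM Symposium on Parallelism in Algorithms and Architectures*, 192–201.

[10] Palais, R.S. (1966), "Homotopy theory of infinite dimensional manifolds," *Topology* **5**, 1–16.

[11] Ruiz-Balet, D., and E. Zuazua (2023), "Neural ODE control for classification, approximation, and transport," *SIAM Review* **65**, 735–773.

[12] Shaked-Monderer, N., A. Berman, I.M. Bomze, F. Jarre, and W. Schachinger (2013), "New results on the cp rank and related properties of co(mpletely )positive matrices," arXiv:1305.0737.

[13] Shitov, Y. (2016), "A universality theorem for nonnegative matrix factorizations," arXiv:1606.09068.

[14] Whitney, H. (1934), "Analytic extensions of differentiable functions defined in closed sets," *Transactions of the American Mathematical Society* **36**, 63–89.

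[15] Zhang, R.Y. (2025), "Nonnegative low-rank matrix recovery can have spurious local minima," arXiv:2505.03717.
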